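\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rhat}{\hat{\mathcal{R}}_S}
\newcommand{\Rbar}{\overline{\mathcal{R}}_m}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\clip}{clip}

\title{On Sharp Generalization Bounds for Energy-based Models\\ with Diverse Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy-based model (EBM) scores a configuration through a combination of learned features. Laakom et al.\ bounded the gap between its true and empirical squared energy by a quantity of order $M\rho$, where $\rho$ is a Rademacher complexity and the range $M$ decreases with the diversity of the features. In this paper, we determine the order of this gap when $\rho$ is the worst-case Rademacher complexity. Apart from a confidence term, a model with root-mean-square training residual $r$ has a gap of order at most $r\rho L+\rho^2L^2$, where $L=\log(e+M/\max\{r,\rho\})$, and we construct diverse feature sets for which this order is attained. The upper bound holds for every bounded class. It lowers the factor $\log^3m$ in the optimistic rate of Srebro, Sridharan and Tewari, for $m$ samples, to $\log^2m$, and our construction shows that $\log^2m$ is optimal. We also obtain bounds for binary classification and implicit regression.
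\end{abstract}

\section{Introduction}

In energy-based learning \cite{lecun}, a model $h$ assigns an energy $E(h,x,y)$ to each pair of an input and an output, and predicts the output of lowest energy. Typical choices are $\frac12(h(x)-y)^2$ for regression, $-yh(x)$ for binary classification, and $\frac12(h^{(1)}(x)-h^{(2)}(y))^2$ for implicit regression. Training sees only a sample $S$ of $m$ independent pairs from a distribution $P$, so one needs to control the generalization gap
\[
\Delta(h)=\E_{(x,y)\sim P}E(h,x,y)-\frac1m\sum_{(x,y)\in S}E(h,x,y).
\]

The inner model usually has the form $h(x)=\sum_{i=1}^Dw_i\phi_i(x)=w^T\Phi(x)$, with both the weights and the features learned. Laakom, Raitoharju, Iosifidis and Gabbouj \cite{source} asked how redundancy among the features affects $\Delta$, and measured it as follows.

\begin{definition}[\cite{source}]
The feature set $\Phi=(\phi_1,\dots,\phi_D)$ is $\vartheta$-diverse if, at every input $x$,
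\begin{equation}\label{eq:div}
\frac12\sum_{i\ne j}(\phi_i(x)-\phi_j(x))^2\ge\vartheta^2.
\end{equation}
\end{definition}

Suppose that the features are non-negative and taken from a class $\cF$, and that $\|\Phi(x)\|_2\le A$, $\|w\|_\infty\le W$ and $|y|\le B$. Put
\[
\Lambda=\sqrt{DA^2-\vartheta^2},\qquad M=W\Lambda+B.
\]
The main result of \cite{source}, its Theorem 1, states for the regression energy that, with probability at least $1-\delta$, all such models satisfy
\begin{equation}\label{eq:source}
\Delta(h)\le4DWM\,\mathcal R_m(\cF)+\frac{M^2}2\sqrt{\frac{\log(2/\delta)}{2m}},
\end{equation}
where $\mathcal R_m$ is the Rademacher complexity. A bound of the same form for neural networks appears in \cite{distinct}. Neither improves when the model fits the data well, and neither comes with a lower bound.

Bounds that do improve with the fit are called optimistic rates. To our knowledge, the best one for general classes in terms of Rademacher complexity is that of Srebro, Sridharan and Tewari \cite[Theorem 1]{sst}. It uses the worst-case complexity, and its proof passes through fat-shattering dimensions, sup-norm covers and Dudley's integral, at the cost of a factor $\log^3m$. More is known under additional structure. Zhou et al.\ \cite{zhou} treat Gaussian data, and we follow them in working with the square root of the loss. For bounded orthogonal systems, the logarithmic factors in the related restricted isometry problem were reduced in \cite{bourgain,haviv} and recently in \cite{bik}. Li et al.\ \cite{li} bound the complexity itself for sparsely activated ReLU networks. That is a complementary question, and such estimates can be inserted in our Theorem \ref{thm:general}.

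In this paper, we find the correct logarithmic factors for general classes, and with them the dependence of the worst-case gap on $\vartheta$. Table \ref{tab} compares the bounds. Our contributions are the following:
\begin{itemize}
\item We prove a two-sided optimistic rate for all bounded classes that improves on \cite{sst} (Theorem \ref{thm:general}), and deduce a stronger form of \eqref{eq:source} (Theorem \ref{thm:reg}).
\item We extend the analysis to binary classification and implicit regression (Theorems \ref{thm:class} and \ref{thm:impl}).
\item We prove a matching lower bound using $\vartheta$-diverse features (Theorem \ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Result & Order of the gap\\
\midrule
Laakom et al.\ \cite{source} & $M\rho$\\
Srebro et al.\ \cite{sst} & $r\rho\log^{3/2}m+\rho^2\log^3m$\\
Theorem \ref{thm:reg} (upper bound) & $r\rho L+\rho^2L^2$\\
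Theorem \ref{thm:lower} (lower bound) & $r\rho L+\rho^2L^2$\\
\bottomrule
\end{tabular}
\caption{Bounds for the regression energy, without confidence terms. Here $\rho$ is $2DW$ times the worst-case Rademacher complexity of $\cF$, $r$ is the root-mean-square training residual, and $L=\log(e+M/\max\{r,\rho\})$. In the upper bound, $L$ can always be replaced by $\log(e+m)$.}
\label{tab}
\end{table}

\section{PAC-learning of EBMs With Optimistic Rates}

We write $\Log x=\log(e+x)$ and $a\vee b=\max\{a,b\}$. The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. For a function $g$, the norms $\|g\|_P$ and $\|g\|_S$ are the $L_2$ norms under $P$ and under the empirical measure $P_S$. We make the usual measurability assumption that suprema can be restricted to countable subclasses.

\begin{definition}
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. For a class $\cG$ and points $S=(z_1,\dots,z_m)$, not necessarily distinct, let
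\[
\Rhat(\cG)=\E_\sigma\sup_{g\in\cG}\frac1m\sum_{i=1}^m\sigma_ig(z_i).
\]
The expected and worst-case Rademacher complexities are $\mathcal R_m(\cG)=\E_S\Rhat(\cG)$ and $\Rbar(\cG)=\sup_S\Rhat(\cG)$.
\end{definition}

Throughout, $\cF$ is a class of non-negative functions that includes the zero function. The hypothesis class $\cH$, assumed non-empty, consists of all $h=w^T\Phi$ such that $\|w\|_\infty\le W$, each $\phi_i\in\cF$, $\|\Phi(x)\|_2\le A$ for all $x$, and $\Phi$ is $\vartheta$-diverse. In \cite{source}, diversity is allowed to hold only with probability $\tau$, which the proofs there treat as an event independent of the sample. Conditioning on that event gives our upper bounds with probability $(1-\delta)\tau$, so we omit $\tau$. We first recall two estimates.

\begin{lemma}[\cite{source}]\label{lem:source}
Every $h\in\cH$ satisfies $|h|\le W\Lambda$, and $\Rbar(\cH)\le2DW\,\Rbar(\cF)$.
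\end{lemma}

Section \ref{sec:reg} develops the main argument for regression. Sections \ref{sec:class} and \ref{sec:impl} apply it to the other two tasks. Complete proofs are in the supplementary material.

\subsection{Regression Task}\label{sec:reg}

The bound \eqref{eq:source} treats the square as an $M$-Lipschitz function. This is wasteful, because a model with small energy has large residuals at only a few points. To use this fact, we need a complexity that can be restricted to few points. For a bounded set $T\subset\R^m$, define
\[
\kappa(T)=\sup_{\|a\|_2\le1}\E\sup_{t\in T}\sum_{i=1}^ma_i\sigma_it_i .
\]

\begin{lemma}\label{lem:kappa}
(a) If $T=\{(g(z_i))_{i\le m}:g\in\cG\}$, then $\kappa(T)\le3\sqrt m\,\Rbar(\cG)$. Moreover, $|g(z)-g'(z)|\le6\sqrt m\,\Rbar(\cG)$ for all $g,g'\in\cG$ and all $z$.

(b) For any $T$ and any indices $i_1,\dots,i_d$, possibly repeated, $\E\sup_{t\in T}\sum_{s=1}^d\sigma_st_{i_s}\le\kappa(T)\sqrt d$.
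\end{lemma}

We do not cover the function class. Instead, we cover the family of subsets of the sample, using Maurey's sampling argument \cite{maurey}. Write $u(I)=\sum_{i\in I}u_i$.

\begin{lemma}\label{lem:rep}
Let $0\in U\subset\R^m$ and $K\ge\kappa(U)\vee1$. Let $Q\subset[m]$ and let $1\le n\le|Q|$ be an integer. There is a family $\cI$ of $n$-element subsets of $Q$, with $\log|\cI|\lesssim K^2\Log(m/n)$, such that every $n$-element set $I\subset Q$ has a representative $I'\in\cI$ with
\[
\sup_{u\in U}|u(I)-u(I')|\le n/2 .
\]
\end{lemma}

If $u$ equals one on $I$, the representative of $I$ carries mass at least $n/2$. Removing representatives repeatedly gives a bound for residuals of a single magnitude.

\begin{lemma}\label{lem:one}
Let $0\in T\subset\R^m$ and $K\ge\kappa(T)\vee1$. Let $\psi,\chi:\R\to[0,1]$ be $4$-Lipschitz, with $\chi(0)=0$ and $\chi=1$ wherever $\psi\ne0$. For real $k>0$, let $T(k)$ be the set of $t\in T$ for which $\chi(t_i)>0$ at no more than $k$ indices. Then
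\[
\E\sup_{t\in T(k)}\sum_i\sigma_i\psi(t_i)\lesssim K\sqrt{k\Log(m/k)}.
\]
\end{lemma}

Next, we add up the magnitudes. They share a single energy budget, so $J$ magnitudes cost a factor $\sqrt J$ and not $J$.

\begin{lemma}\label{lem:multi}
Let $0\in T\subset[-b,b]^m$, $K\ge\kappa(T)\vee b$ and $r>0$.

(a) If $\sum_it_i^2\le r^2m$ on $T$, then $\E\sup_{t\in T}\sum_i\sigma_it_i^2\lesssim Kr\sqrt m\,\Log(b/r)$.

(b) If $b=1$ and $\sum_it_i^4\le r^2m$ on $T$, then $\E\sup_{t\in T}\sum_i\sigma_it_i^4\lesssim Kr\sqrt{m\Log(1/r)}$.
\end{lemma}

The last ingredient is a version of the standard localization argument \cite{bbm}.

\begin{lemma}\label{lem:local}
Let $\cG$ be a class of functions with values in $[-M,M]$, let $\rho>0$ and let $\alpha\in\{\frac12,1\}$. Assume that
\begin{itemize}
\item[(i)] $|g-g'|\le6\rho\sqrt m$ pointwise, for all $g,g'\in\cG$;
\item[(ii)] $\Rhat(\{g^2:g\in\cG,\ \|g\|_S\le r\})\lesssim\rho r\Log^\alpha(M/r)$ for all $S$ and $r>0$ such that this set is non-empty.
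\end{itemize}
Then, with probability at least $1-\delta$, all $g\in\cG$ satisfy
\[
\big|\|g\|_P-\|g\|_S\big|\lesssim\rho\Log^\alpha\Big(\frac M{\|g\|_S\vee\rho}\Big)+M\sqrt{\frac{\log(2/\delta)}m}.
\]
\end{lemma}

Together, these lemmas give a result for arbitrary bounded classes.

\begin{theorem}\label{thm:general}
Let $\cG$ be any class of functions with values in $[-M,M]$, and let $\rho>0$ satisfy $\rho\ge\Rbar(\cG)$. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $g\in\cG$ satisfy $\big|\|g\|_P-\|g\|_S\big|\le\varepsilon(\|g\|_S)$, where
\begin{equation}\label{eq:eps}
\varepsilon(r)=C\left(\rho\Log\Big(\frac M{r\vee\rho}\Big)+M\sqrt{\frac{\log(2/\delta)}m}\right).
\end{equation}
\end{theorem}

Applied to the residuals, it yields our main result for EBMs.

\begin{theorem}\label{thm:reg}
Consider the energy $E(h,x,y)=\frac12(h(x)-y)^2$ over $\cH$, with $|y|\le B$. Define $\varepsilon$ by \eqref{eq:eps} with
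\[
M=W\sqrt{DA^2-\vartheta^2}+B\qquad\text{and any positive}\qquad\rho\ge2DW\,\Rbar(\cF).
\]
With probability at least $1-\delta$, all $h\in\cH$ satisfy
\begin{equation}\label{eq:main}
|\Delta(h)|\le r_h\,\varepsilon(r_h)+\tfrac12\varepsilon(r_h)^2,\qquad\text{where }r_h^2=\frac2m\sum_{(x,y)\in S}E(h,x,y).
\end{equation}
\end{theorem}

To compare with \eqref{eq:source}, assume $\rho\le M$ and $\log(2/\delta)\le m$; otherwise the trivial bound $M^2/2$ is as good up to a constant. Since $r\Log(M/r)\lesssim M$ for $r\le M$ and $\rho\Log^2(M/\rho)\lesssim M$, \eqref{eq:main} implies \eqref{eq:source} up to an absolute constant, with $\Rbar$ in place of $\mathcal R_m$. It is much smaller when $r_h,\rho\ll M$. For example, if $\Rbar(\cF)$ is of order $m^{-1/2}$, then a model that fits the data has true energy $O(\log^2m/m)$, where \eqref{eq:source} gives $O(m^{-1/2})$.

\subsection{Binary Classifier}\label{sec:class}

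Let $y\in\{-1,1\}$ and $E(h,x,y)=-yh(x)$. This energy is linear, so in place of $\Delta$ we bound the probability $P(E\ge0)$ that the correct label fails to have the strictly lower energy. Part (b) of Lemma \ref{lem:multi} gives a smaller power of the logarithm here.

\begin{theorem}\label{thm:class}
Fix $\gamma>0$ and a positive $\rho\ge2DW\,\Rbar(\cF)$. Let $p_h$ be the fraction of training pairs with $E(h,x,y)>-\gamma$. With probability at least $1-\delta$, all $h\in\cH$ satisfy
\[
\sqrt{P\big(E(h,x,y)\ge0\big)}\le\sqrt{p_h}+C\left(\frac\rho\gamma\Log^{1/2}\Big(\frac1{\sqrt{p_h}\vee(\rho/\gamma)}\Big)+\sqrt{\frac{\log(2/\delta)}m}\right).
\]
The same holds for any class $\cH$ with $0\in\cH$ and $\Rbar(\cH)\le\rho$.
\end{theorem}

A bound of this form is known for halfspaces \cite{ls}. For voting classifiers over a class of VC dimension $d$, one has $\rho\lesssim\sqrt{d/m}$. The first-order bound of H{\o}gsgaard and Larsen \cite{hl} for that case carries the factor $\log x\,(\log\log x)^2$, where $x=\gamma^2m/d$. For a fixed margin, Theorem \ref{thm:class} replaces this factor by $\Log\min\{1/p_h,x\}$, which is the form of the lower bound in \cite{gkl}. H{\o}gsgaard \cite{ada} recently proved a margin bound that is tight for AdaBoost, and we claim no novelty for voting classifiers with $p_h=0$.

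\subsection{Implicit Regression}\label{sec:impl}

Now there are two inner models. For $j=1,2$, let $\cH_j$ be a class as above, with parameters $D_j,A_j,W_j,\vartheta_j$ and feature class $\cF_j$.

\begin{theorem}\label{thm:impl}
For the energy $E(h,x,y)=\frac12(h^{(1)}(x)-h^{(2)}(y))^2$, with probability at least $1-\delta$, the bound \eqref{eq:main} holds for all $h\in\cH_1\times\cH_2$, with
\[
M=\sum_{j=1}^2W_j\sqrt{D_jA_j^2-\vartheta_j^2}\qquad\text{and any positive}\qquad\rho\ge2\sum_{j=1}^2D_jW_j\,\Rbar(\cF_j).
\]
\end{theorem}

This strengthens Theorem 4 of \cite{source} in the same way that Theorem \ref{thm:reg} strengthens \eqref{eq:source}.

\subsection{General Discussion}

Theorem \ref{thm:general} is not limited to squared energies. If a non-negative loss has an $H$-Lipschitz derivative in the prediction, its square root is $\sqrt H$-Lipschitz \cite[Lemma 2.1]{sst}. If the loss is at most $b$ on the class, the theorem therefore applies to its square root, with $M=\sqrt b$ and $\rho=\sqrt H\,\Rbar(\cH)$. We may replace $\rho$ by $\rho\vee(M/m)$, because $(M/m)\Log m$ is absorbed by the confidence term. Thus the factors $\log^{3/2}m$ and $\log^3m$ in \cite[Theorem 1]{sst} become $\log m$ and $\log^2m$ for all such losses.

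Like \cite{sst}, and unlike \eqref{eq:source}, we use the worst-case complexity. Theorem \ref{thm:general} would be false with $\mathcal R_m$. To see this, take all $\{0,1\}$-valued functions supported on $2m$ points of mass $p/(2m)$ each. Then $\mathcal R_m\le p$, but the indicator of the unseen points has $\|g\|_S=0$ and $\|g\|_P\ge\sqrt{p/2}$. This contradicts the bound for small $p$ and large $m$. We also note that our constants are not optimized, and that we do not treat the $L_1$ energy, for which no such fast rate holds in general \cite{sst}.

\section{A Matching Lower Bound}

One logarithm in the term $\rho^2L^2$ has a familiar cause: a region of mass about $L/m$ can be missed by the sample. To obtain a second one, a model must exploit this effect at about $L$ magnitudes at once, while the class has the complexity of a single magnitude.

We achieve this by letting the choices made at the larger magnitudes determine, through error-correcting codes, where the smaller ones may be placed. The arrangement resembles a tree code \cite{schulman}, and its analysis uses the classical Gilbert--Varshamov and Johnson arguments. For integers $J\ge1$ and $d\ge2^J$, put $d_l=4^ld$, $q=2^J-1$ and
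\[
\cX_0=\{(l,k,\eta,v):l\in[J],\ k\in[d_l],\ \eta\in\{0,1\}^{7J},\ v\in[q]\},\qquad|\cX_0|\le2^{11J}d .
\]
The points with given $(l,k)$ form a \emph{position} of level $l$. The $q$ points with given $(l,k,\eta)$ form a \emph{cell} of that position. A position is \emph{good} for a set $Y\subset\cX_0$ if each of its cells meets $Y$.

\begin{lemma}\label{lem:tree}
There is a finite class $\cG_0$ of functions $\cX_0\to[0,d^{-1/2}]$, with $0\in\cG_0$ and $\kappa(\cG_0)\le11$ as a subset of $\R^{\cX_0}$, that has the following property. For every $Y\subset\cX_0$, some $g\in\cG_0$ is supported in $Y$, equals $d_l^{-1/2}$ at exactly one point of each good position of each level $l$, and vanishes elsewhere.
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following holds. Let $D\ge4$, $A,W>0$, $\vartheta^2\le(D-4)A^2$ and $0\le B\le W\Lambda$. Let $0<\rho\le cM$, $0\le r\le cM$ and
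\[
m\ge(M/\rho)^3\vee(4DWA/\rho)^2 .
\]
Then there are a finite input set, a feature class with $2DW\,\Rbar(\cF)\le\rho$, and a distribution $P$ such that, for the regression energy and with probability at least $\frac12$, some $h\in\cH$ satisfies $r_h\le r$ and
\[
\Delta(h)\ge c\,(r\rho L+\rho^2L^2),\qquad L=\Log\left(\frac{W\sqrt{DA^2-\vartheta^2}+B}{r\vee\rho}\right).
\]
\end{theorem}

In this range $M/\sqrt m\le\rho$, so Theorems \ref{thm:reg} and \ref{thm:lower} agree up to absolute constants at any fixed confidence level. Take $r=0$, $D=4$, $\vartheta=B=0$ and $\rho=Mm^{-1/3}$ with $m$ large. We obtain a minimizer of the empirical energy whose true energy is of order $\rho^2\log^2m$. Hence the factor $\log^3m$ of \cite{sst} cannot be replaced by $o(\log^2m)$.

Theorem \ref{thm:lower} concerns guarantees that hold uniformly over $\cH$, as \eqref{eq:source} does. It is not a lower bound for every learning algorithm. Non-negative features always have $\vartheta^2\le(D-1)A^2$, and the theorem does not cover the end range $(D-4)A^2<\vartheta^2\le(D-1)A^2$.

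\section{Conclusion}

We proved upper and lower bounds of the same order for the generalization gap of EBMs with squared energy and $\vartheta$-diverse features. They also identify $\log^2m$ as the correct factor in the optimistic rate for general bounded classes. The results support the conclusion of \cite{source} that diversity lowers the worst-case gap, and they show how large the effect is. When $\rho$ and the training energy are held fixed, diversity acts only through the confidence term and through $L$. Since $A\le\Lambda\le\sqrt DA$, it can lower $L$ by at most $\frac12\log D$. In the range of Theorem \ref{thm:lower}, a larger benefit has to come from a better fit, a smaller complexity, or further structure in the features or the data. Identifying such structure in trained networks is a natural next question.

\newpage
\section*{Supplementary Material}
\section{Proofs}

For $V\subset\R^m$, write $\omega(V)=\E\sup_{v\in V}\sum_i\sigma_iv_i$. Both $\omega$ and $\kappa$ are monotone under inclusion and invariant under translation. Let $\clip(x)=\min\{1,x\vee0\}$. We often use that $\Log x\ge1$, and that $\Log(\lambda x)\le\Log x+\log\lambda$ for $\lambda\ge1$. Besides symmetrization and the inequalities of Khintchine and Bernstein, we rely on the following known results.

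\begin{itemize}
\item[(F1)] \emph{Contraction} \cite[Lemma 26.9]{ssbd}. Applying a $\lambda$-Lipschitz function to each coordinate (possibly a different function for each) multiplies $\omega$ by at most $\lambda$. By rescaling coordinates, the same holds for $\kappa$.

\item[(F2)] \emph{Unions.} If the non-empty sets $V_1,\dots,V_N$ lie in the Euclidean ball of radius $b$ about the origin, then $\omega(\bigcup_jV_j)\le\max_j\omega(V_j)+Cb\sqrt{\log N}$. Indeed, each supremum exceeds its mean by more than $s$ with probability at most $e^{-s^2/(8b^2)}$ \cite[Theorem 6.10]{blm}, and one integrates the union bound.

\item[(F3)] \emph{The Talagrand--Bousquet inequality} \cite[Theorem 12.5]{blm}. Let $Z=\sup_f|(P-P_S)f|$ over a class with $|f|\le b$ and $\|f\|_P\le s$. With probability at least $1-e^{-x}$, we have $Z\lesssim\E Z+s\sqrt{x/m}+bx/m$.

\item[(F4)] \emph{Reverse Chernoff bound} \cite{ky}. Let $N$ be binomial with $m$ trials and mean $\lambda\le m/2$. If $0<\epsilon\le\frac12$ and $\epsilon^2\lambda\ge3$, then $\Pr(N\le(1-\epsilon)\lambda)\ge e^{-9\epsilon^2\lambda}$.

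\item[(F5)] \emph{Mallows' inequality} \cite{mallows}. Multinomial counts satisfy $\Pr(N_i\le a_i\text{ for all }i)\le\prod_i\Pr(N_i\le a_i)$ and $\Pr(N_i>a_i\text{ for all }i)\le\prod_i\Pr(N_i>a_i)$. Both are also instances of the negative association of multinomial counts.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:source}}
\begin{proof}
For non-negative features, the left side of \eqref{eq:div} equals
\begin{equation}\label{eq:id}
D\|\Phi(x)\|_2^2-\|\Phi(x)\|_1^2 .
\end{equation}
Hence $\|\Phi(x)\|_1\le\Lambda$ and $|h|\le W\Lambda$. Next, $\sum_i\sigma_ih(x_i)\le DW\sup_{\phi\in\cF}|\sum_i\sigma_i\phi(x_i)|$. Since $0\in\cF$, the last supremum is at most the sum of the two one-sided suprema, and each has mean $m\Rhat(\cF)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kappa}}
\begin{proof}
(a) Let $\|a\|_2\le1$ and $n_i=\lceil ma_i^2\rceil$, so that $\sum_in_i\le2m$. Let the $\xi_i$ be independent, each a sum of $n_i$ independent signs. Khintchine's inequality gives $\E|\xi_i|\ge\sqrt{n_i/2}\ge|a_i|\sqrt{m/2}$. As $(\xi_i)$ has the law of $(\sigma_i|\xi_i|)$, Jensen's inequality and (F1) give
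\[
\E\sup_{t\in T}\sum_i\xi_it_i\ge\E\sup_{t\in T}\sum_i\sigma_i(\E|\xi_i|)t_i\ge\sqrt{m/2}\;\E\sup_{t\in T}\sum_ia_i\sigma_it_i .
\]
The left side is an unnormalized Rademacher average of $\cG$ on at most $2m$ points. Adding points cannot decrease it, again by Jensen's inequality. Padding to $2m$ points and splitting them into two halves bounds it by $2m\Rbar(\cG)$. Thus $\kappa(T)\le2\sqrt{2m}\,\Rbar(\cG)$. The choice $a=(1,0,\dots,0)$ shows that $\frac12|g(z_1)-g'(z_1)|\le\kappa(T)$, and $z_1$ is arbitrary.

(b) The variables $\xi_i=\sum_{s:i_s=i}\sigma_s$ are independent and symmetric. Conditioning on their absolute values bounds the expectation by $\kappa(T)\E\|\xi\|_2\le\kappa(T)\sqrt d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rep}}
\begin{proof}
Let $\cI$ be a maximal family of $n$-element subsets of $Q$ in which distinct members satisfy $\sup_u|u(I)-u(I')|>n/2$. By maximality, every $n$-element subset has a representative. To bound $|\cI|$, let $d=\lceil1024K^2\rceil$, and define
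\[
\operatorname{dist}(\mathbf i,I)=\sup_{u\in U}\Big|\frac1d\sum_{s=1}^du_{i_s}-\frac{u(I)}n\Big|\qquad\text{for }\mathbf i\in[m]^d .
\]
If $\mathbf i$ is uniform on $I^d$, then symmetrization, $0\in U$ and Lemma \ref{lem:kappa}(b) give
\[
\E\operatorname{dist}(\mathbf i,I)\le\frac4d\,\E\sup_{u\in U}\sum_s\sigma_su_{i_s}\le\frac{4K}{\sqrt d}\le\frac18 .
\]
By Markov's inequality, at least $n^d/2$ tuples are within distance $\frac14$ of $I$. No tuple is within distance $\frac14$ of two members of $\cI$. Therefore $|\cI|\le2(m/n)^d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:one}}
\begin{proof}
For integers $s\ge0$, put $k_s=2^{-s}k$ and $\theta_s=s/(s+1)$. For $Q\subset[m]$, define
\[
T_s(Q)=\big\{t\in T:\#\{i\in Q:\chi(t_i)>\theta_s\}\le k_s\big\},\qquad
\Psi_s=\max_{Q\subset[m]}\E\sup_{t\in T_s(Q)}\sum_{i\in Q}\sigma_i\psi(t_i).
\]
Each $T_s(Q)$ contains $0$, and it suffices to bound $\Psi_0$. For $t\in T_s(Q)$, the vector $(\psi(t_i))_{i\in Q}$ has at most $k_s$ non-zero entries. Its norm is therefore at most $\sqrt{k_s}$, and $\Psi_s=0$ once $k_s<1$.

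Fix $s$ with $k_s\ge1$ and let $n=\lceil k_s/2\rceil\le k_s$. Associate with $t\in T$ the vector $u$ given by
\[
u_i=\clip\Big(\frac{\chi(t_i)-\theta_s}{\theta_{s+1}-\theta_s}\Big).
\]
The set $U$ of these vectors contains $0$, and $\kappa(U)\le4(s+2)^2K$ by (F1). For each $Q'\subset[m]$ with $|Q'|\ge n$, fix a family $\cI(Q')$ given by Lemma \ref{lem:rep} for $U$ and $n$.

Now fix $Q$. For $t\in T_s(Q)$, run the following procedure, which does not involve the signs. Start from $Q'=Q$. While $Q'$ contains $n$ indices with $u_i=1$, choose such a set of $n$ indices and remove its representative $I'\in\cI(Q')$ from $Q'$.

Initially $u(Q)\le k_s$, and each step removes mass $u(I')\ge n/2\ge k_s/4$. So there are at most four steps. The final set $Q'$ has at most $n-1\le k_{s+1}$ indices with $u_i=1$. Consequently,
\[
t\in T_{s+1}(Q')\qquad\text{and}\qquad|Q\setminus Q'|\le4k_s .
\]
Each step selects a member of a family determined by the earlier steps. Hence the number $N$ of final sets that occur satisfies $\log N\lesssim(s+2)^4K^2\Log(m/k_s)$.

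Group the vectors $(\psi(t_i))_{i\in Q}$ according to the final set $Q'$. Splitting the sum between $Q'$ and $Q\setminus Q'$, and using (F1) on the second part, shows that each group has $\omega\le\Psi_{s+1}+4K\sqrt{4k_s}$. By (F2),
\[
\Psi_s\le\Psi_{s+1}+C(s+2)^2K\sqrt{k_s\Log(m/k_s)} .
\]
Finally, $\Log(m/k_s)\le(s+1)\Log(m/k)$ and $\sum_s(s+2)^{5/2}2^{-s/2}<\infty$. Summing over $s$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:multi}}
\begin{proof}
Let $\beta(x)=\clip(2-|x|)$ and $\zeta(x)=\beta(x)-\beta(2x)$. For $p\in\{2,4\}$, put
\[
\psi(x)=(x/2)^p\zeta(x),\qquad\chi(x)=\beta(x/2)-\beta(4x).
\]
Both functions are $4$-Lipschitz with values in $[0,1]$. The function $\psi$ vanishes unless $\frac12<|x|<2$, where $\chi=1$, and $\chi$ vanishes unless $\frac14<|x|<4$. Let $N_\gamma(t)=\#\{i:\gamma/4<|t_i|<4\gamma\}$. For $0<\gamma\le2K$, Lemma \ref{lem:one} applied to $T/\gamma$, with $2K/\gamma$ in place of $K$, gives
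\begin{equation}\label{eq:scale}
\E\sup_{t\in T:\,N_\gamma(t)\le k}\sum_i\sigma_it_i^p\,\zeta(t_i/\gamma)\lesssim\gamma^{p-1}K\sqrt{k\Log(m/k)} .
\end{equation}

(a) If $r\ge b$, then (F1) gives the bound $2bK\sqrt m$, which suffices. Otherwise, let $J=\lceil\log_2(b/r)\rceil$ and $\gamma_j=2^jr$, so that $b\le\gamma_J\le2K$. On $[-b,b]$,
\[
x^2=x^2\beta(x/r)+f(x),\qquad f(x)=\sum_{j=1}^Jx^2\zeta(x/\gamma_j).
\]
The first term is $8r$-Lipschitz and contributes at most $8rK\sqrt m$. For the second, every $t\in T$ satisfies
\[
\sum_j\gamma_j^2N_{\gamma_j}(t)\le\sum_i\ \sum_{j:\gamma_j<4|t_i|}\gamma_j^2\le\frac{64}3\sum_it_i^2\le22r^2m .
\]
Define the profile of $t$ by $n_j=1+\lfloor J\gamma_j^2N_{\gamma_j}(t)/(r^2m)\rfloor$ for $j\in[J]$. These positive integers sum to at most $23J$, so there are at most $2^{23J}$ profiles.

Within one profile, $N_{\gamma_j}(t)\le k_j:=n_jm/(J4^j)$, and $\Log(m/k_j)\le\Log(J4^J)\lesssim J$. By \eqref{eq:scale}, the set $V$ of vectors $(f(t_i))_i$ with that profile satisfies
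\[
\omega(V)\lesssim\sum_j\gamma_jK\sqrt{k_jJ}=Kr\sqrt m\sum_j\sqrt{n_j}\lesssim Kr\sqrt m\,J .
\]
All these vectors have norm at most $br\sqrt m$, because $0\le f(x)\le b|x|$. By (F2), the union over the profiles adds at most $Cbr\sqrt{mJ}$. The claim follows from $b\le K$ and $J\lesssim\Log(b/r)$.

(b) Let $\gamma_j=2^{-j}$ for $j\ge0$. Then $x^4=\sum_{j\ge0}x^4\zeta(x/\gamma_j)$ uniformly on $[-1,1]$, and $N_{\gamma_j}(t)\le256r^2m/\gamma_j^4$ on $T$. By \eqref{eq:scale}, term $j$ contributes at most $C\gamma_jKr\sqrt{m\Log(1/r^2)}$. Sum over $j$ and use $\Log(x^2)\le2\Log x$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
\begin{proof}
Let $r_j=2^{-j}M$, and let $J\ge0$ be the least index with $r_J\le\rho$. For $0\le j\le J$, put
\[
\cG_j=\{g\in\cG:\|g\|_P\le r_j\},\qquad L_j=\Log^\alpha(2^j),\qquad\varepsilon_j=\rho L_j+M\sqrt{x/m},
\]
where $x=\log(3/\delta)\ge1$. We consider only those $j$ for which $\cG_j$ is non-empty. The classes are nested, so we can fix a function $g_*$ belonging to all of them. Let
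\[
Z_j=\sup_{g\in\cG_j}|(P-P_S)(g^2-g_*^2)|,\qquad\tilde r_j=r_j\vee\sup_{g\in\cG_j}\|g\|_S .
\]

The class defining $Z_j$ contains zero. Symmetrization and (ii) thus give
\[
\E Z_j\le4\,\E\Rhat(\{g^2:g\in\cG_j\})\lesssim\rho L_j\,\E\tilde r_j .
\]
Also $\tilde r_j^2\le r_j^2+Z_j+P_Sg_*^2$, so $\E\tilde r_j\le(2r_j^2+\E Z_j)^{1/2}$. Solving for $\E Z_j$ yields $\E Z_j\lesssim\rho L_jr_j+\rho^2L_j^2$.

Let $b=\min\{2M,6\rho\sqrt m\}$. For $g\in\cG_j$, condition (i) shows that $f=(g-g_*)(g+g_*)$ satisfies $|f|\le2bM$ and $\|f\|_P\le2br_j$. Put $x_j=x+2\log(j+1)$. Since $\log(j+1)\lesssim L_j$ and $L_j\ge1$,
\[
b\sqrt{\frac{x_j}m}\lesssim M\sqrt{\frac xm}+\rho L_j=\varepsilon_j,\qquad
\frac{bMx_j}m\lesssim\frac{M^2x}m+\rho L_j\frac M{\sqrt m}\lesssim\varepsilon_j^2 .
\]
By (F3), $Z_j\lesssim r_j\varepsilon_j+\varepsilon_j^2$ except with probability $e^{-x}/(j+1)^2$. By Bernstein's inequality, $|(P-P_S)g_*^2|\lesssim M\|g_*\|_P\sqrt{x/m}+M^2x/m$ except with probability $e^{-x}$. These probabilities sum to less than $\delta$. Outside the exceptional events,
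\begin{equation}\label{eq:shell}
\big|\|g\|_P^2-\|g\|_S^2\big|\lesssim r_j\varepsilon_j+\varepsilon_j^2\qquad\text{for all }j\le J\text{ and }g\in\cG_j .
\end{equation}

Given $g$, let $s=\|g\|_P\vee\|g\|_S$, and take the largest $j\le J$ with $s\le r_j$. Then $g\in\cG_j$ and $r_j\le2(s\vee\rho)$. Moreover, either $j=0$ or $r_j\ge(s\vee\rho)/2$, so $\varepsilon_j$ is at most a constant times the claimed bound. If $s\le\varepsilon_j$, then $|\|g\|_P-\|g\|_S|\le\varepsilon_j$ trivially. Otherwise $s>\varepsilon_j\ge\rho$, so $r_j\le2s$. Dividing \eqref{eq:shell} by $\|g\|_P+\|g\|_S\ge s$ then gives $|\|g\|_P-\|g\|_S|\lesssim\varepsilon_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
We apply Lemma \ref{lem:local} with $\alpha=1$. Condition (i) follows from Lemma \ref{lem:kappa}(a). For (ii), let $T'$ be the set of vectors $(g(z_i))_i$ with $\|g\|_S\le r$. Fix $t^0\in T'$, and put
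\[
T=T'-t^0,\qquad K=6\rho\sqrt m,\qquad b=\min\{2M,K\}.
\]
By Lemma \ref{lem:kappa}(a), $0\in T\subset[-b,b]^m$ and $\kappa(T)\le K$. Also $\|t\|_2\le2r\sqrt m$ on $T$. Expand $(t_i^0+t_i)^2$, and use the definition of $\kappa$ for the cross term and Lemma \ref{lem:multi}(a) for $t_i^2$. This gives
\[
\E\sup_{t\in T}\sum_i\sigma_i(t_i^0+t_i)^2\le2K\|t^0\|_2+CKr\sqrt m\,\Log\frac b{2r}\lesssim m\rho r\Log\frac Mr ,
\]
which is (ii).
\end{proof}

\subsection{Proof of Theorems \ref{thm:reg} and \ref{thm:impl}}
\begin{proof}
Let $\cG$ consist of the functions $g(x,y)=h(x)-y$ in the first case, and $g(x,y)=h^{(1)}(x)-h^{(2)}(y)$ in the second. Rademacher complexity is subadditive and is unchanged by translation and by a change of sign. Lemma \ref{lem:source} therefore gives $|g|\le M$ and $\Rbar(\cG)\le\rho$. We have $\|g\|_S=r_h$ and $\Delta(h)=\frac12(\|g\|_P^2-\|g\|_S^2)$. By Theorem \ref{thm:general}, $|\Delta(h)|\le\frac12\varepsilon(r_h)(2r_h+\varepsilon(r_h))$.
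\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}
\begin{proof}
We use only $0\in\cH$ and $\Rbar(\cH)\le\rho$. By Lemma \ref{lem:kappa}(a), $|h|\le6\rho\sqrt m$. If $\gamma>6\rho\sqrt m$, then $p_h=1$ and the claim is trivial. Assume $\gamma\le6\rho\sqrt m$, and put
\[
u_h(x,y)=\clip(1-yh(x)/\gamma),\qquad g_h=u_h^2,\qquad\rho'=2\rho/\gamma .
\]
Then $P(E\ge0)\le\|g_h\|_P^2$ and $\|g_h\|_S^2\le p_h$. We apply Lemma \ref{lem:local} to $\{g_h\}$ with $M=1$, $\alpha=\frac12$ and $\rho'$ in place of $\rho$. Condition (i) holds because $|g_h-g_{h'}|\le2|h-h'|/\gamma$.

For (ii), let $T'$ be the set of vectors $(u_h(z_i))_i$ with $\|g_h\|_S\le r$, and let $T=T'\cup\{0\}$. For $t^0\in T'$ and any $\xi\in\R^m$,
\[
\sup_{t\in T}\langle\xi,t\rangle\le\sup_{t\in T'}\langle\xi,t-t^0\rangle+|\langle\xi,t^0\rangle| .
\]
Hence $\kappa(T)\le\kappa(T')+1\le9\rho\sqrt m/\gamma$, by (F1) and Lemma \ref{lem:kappa}(a). Now Lemma \ref{lem:multi}(b) with $K=9\rho\sqrt m/\gamma$ gives (ii).

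Write $s=\|g_h\|_S$, $\hat s=\sqrt{p_h}\ge s$ and $f(s)=\Log^{1/2}(1/(s\vee\rho'))$. With probability at least $1-\delta$, for all $h$,
\[
\|g_h\|_P\le s+C\rho'f(s)+C\sqrt{\log(2/\delta)/m}.
\]
It remains to replace $s$ by $\hat s$. Since $(\hat s\vee\rho')/(s\vee\rho')\le1+(\hat s-s)/\rho'$, we have $f(s)\le f(\hat s)+\sqrt{(\hat s-s)/\rho'}$. Therefore
\[
s+C\rho'f(s)\le s+C\sqrt{\rho'(\hat s-s)}+C\rho'f(\hat s)\le\hat s+\tfrac14C^2\rho'+C\rho'f(\hat s).
\]
As $f\ge1$, the theorem follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tree}}
\begin{proof}
\emph{The codes.} A node of depth $l\in[J]$ is a sequence $\nu=(v_1,\dots,v_l)$ with $v_j\in\{0,\dots,q\}^{d_j}$. Its prefix of length $j$ is its ancestor $\nu|_j$. There are at most $2^{2Jd_j}$ nodes of depth $j$.

For each $l$ and each $t\in\{1,2,4,\dots\}$ with $t<l$, let $b_t=t+2+\lceil2J2^{-t}\rceil$ and $n=2^{-t}d_l$, which is an integer. Consider words of length $d_l$ over the alphabet $\{0,1\}^{b_t}$. A uniformly random word agrees with a given word in at least $n$ places with probability at most
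\[
\binom{d_l}n2^{-b_tn}\le(e\,2^{t-b_t})^n<2^{-2J2^{-t}n}=2^{-2Jd_{l-t}} .
\]
We can therefore greedily assign a word $c_{l,t}(\mu)$ to each node $\mu$ of depth $l-t$, so that the words of distinct nodes agree in fewer than $2^{-t}d_l$ places. For each $l$, we have $\sum_tb_t\le2J+3J+2J=7J$.

\emph{The class.} For a node $\nu$ of depth $l$ and $k\in[d_l]$, let $\eta_k(\nu)\in\{0,1\}^{7J}$ be the concatenation over $t$ of the $k$-th letters of the words $c_{l,t}(\nu|_{l-t})$, padded with zeros. It depends only on $v_1,\dots,v_{l-1}$. Let $e_\nu$ be the function equal to $d_l^{-1/2}$ at the points $(l,k,\eta_k(\nu),v_{l,k})$ with $v_{l,k}\ne0$, and zero elsewhere. Thus $\|e_\nu\|_2\le1$. Define
\[
\cG_0=\Big\{\sum_{l=1}^Je_{\nu|_l}:\nu\text{ has depth }J\Big\}.
\]
This class contains $0$, and its values lie in $[0,d^{-1/2}]$. Given $Y$, choose $v_1,v_2,\dots$ in this order. At level $l$ the strings $\eta_k$ are already determined. If $(l,k)$ is good, choose $v_{l,k}$ so that $(l,k,\eta_k,v_{l,k})\in Y$. Otherwise set $v_{l,k}=0$. This produces the required $g$.

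\emph{The complexity.} Let $s\ge1$, and let $\nu,\nu'$ be nodes of depth $l=j+s$ with different ancestors of depth $j\ge1$. Take a power of two $t\in(s/2,s]$. The ancestors of depth $l-t$ also differ, so
\begin{equation}\label{eq:orth}
\langle e_\nu,e_{\nu'}\rangle\le2^{-t}\le2^{-s/2}.
\end{equation}
Fix $a\in\R^{\cX_0}$ with $\|a\|_2\le1$. By symmetry of the signs we may assume $a\ge0$. For a node $\nu$ of depth $l$, the variable $X_\nu=\sum_xa_x\sigma_xe_\nu(x)$ satisfies
\[
|X_\nu|\le\langle a,e_\nu\rangle\le1,\qquad\E|X_\nu|\le(\E X_\nu^2)^{1/2}\le d_l^{-1/2}.
\]
Call a node of depth $j$ \emph{$s$-marked} if it has a descendant $\nu$ of depth $j+s$ with $\langle a,e_\nu\rangle\ge\sqrt2\,2^{-s/4}$. Call it \emph{marked} if it is $s$-marked for some $s\ge1$. Suppose that $N$ nodes of depth $j$ are $s$-marked, and choose one such descendant for each. By the Cauchy--Schwarz inequality and \eqref{eq:orth},
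\[
2N^22^{-s/2}\le\Big\|\sum_\nu e_\nu\Big\|_2^2\le N+N^22^{-s/2},\qquad\text{so}\qquad N\le2^{s/2}.
\]
Since $d\ge2^J$, it follows that
\[
\E\sum_{\mu\text{ marked}}|X_\mu|\le\sum_{j=1}^J2^{-j}d^{-1/2}\sum_{s=1}^{J-1}2^{s/2}\le\frac1{\sqrt2-1}<2.5 .
\]
For a node $\nu$ of depth $J$, let $j$ be the first depth at which $\nu|_j$ is unmarked. It exists because $\nu$ itself is unmarked. Then $|X_{\nu|_{j+s}}|\le\sqrt2\,2^{-s/4}$ for $1\le s\le J-j$, and hence
\[
\sum_{l=1}^JX_{\nu|_l}\le\sum_{\mu\text{ marked}}|X_\mu|+1+\sqrt2\sum_{s\ge1}2^{-s/4}\le\sum_{\mu\text{ marked}}|X_\mu|+8.5 .
\]
The right side does not depend on $\nu$. Taking the supremum and then the expectation gives $\kappa(\cG_0)\le11$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Put
\[
s=r\vee\rho,\qquad J=\big\lfloor\tfrac1{12}\log_2(M/s)\big\rfloor,\qquad d=\lceil m\rho^2/M^2\rceil,\qquad K=\rho\sqrt m/60 .
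\]
By taking $c$ small, we may assume that $J$ exceeds any given absolute constant, and then $J\gtrsim L$. The assumption on $m$ gives $2^J\le M/\rho\le d\le2m\rho^2/M^2$. Take $\cG_0$ from Lemma \ref{lem:tree}. The input set is $\cX_0$ together with one further point, at which all $g\in\cG_0$ are set to zero. All labels are $y=0$.

\emph{The features.} The hypotheses give $A\le\Lambda/2$ and $M\le2W\Lambda$. For $g\in\cG_0$, the function $h=Kg$ satisfies $0\le h\le M/60\le W\Lambda/4$. It equals $w^T\Phi$ for $w=(W,\dots,W,0)$ and
\[
\phi_1=\dots=\phi_{D-1}=\frac h{W(D-1)},\qquad\phi_D\equiv\Big(A^2-\frac{\Lambda^2}{16(D-1)}\Big)^{1/2}.
\]
The square root is real because $\Lambda^2\le DA^2$. We have $\|\Phi\|_2\le A$ and $\|\Phi\|_1\le\Lambda/4+A\le3\Lambda/4$. The quantity \eqref{eq:id} is thus at least
\[
DA^2-\frac{\Lambda^2}{12}-\frac{9\Lambda^2}{16}\ge DA^2-\Lambda^2=\vartheta^2 .
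\]
Let $\cF$ consist of all these features. Then $0\in\cF$ and $K\cG_0\subset\cH$. By Lemma \ref{lem:kappa}(b), $\Rbar(K\cG_0)\le11\rho/60$, and including the constant feature adds at most $A/\sqrt m$ to the complexity of $\cF$. Hence
\[
2DW\,\Rbar(\cF)\le\frac{2D}{D-1}\cdot\frac{11\rho}{60}+\frac{2DWA}{\sqrt m}\le\frac\rho2+\frac\rho2=\rho .
\]

\emph{The distribution.} Define
\[
(\lambda,\epsilon)=\Big(\frac J8,\ 1\Big)\quad\text{if }r\le\rho J,\qquad\qquad
(\lambda,\epsilon)=\Big(\frac{r^2}{\rho^2J},\ \frac{\rho J}{6r}\Big)\quad\text{if }r>\rho J .
\]
Give each point of $\cX_0$ mass $\lambda/m$, and put the remaining mass on the further point. This is possible because $\rho^2\lambda\le Js^2$ in both cases, so that
\[
|\cX_0|\,\lambda/m\le2J\,2^{11J}s^2/M^2\le2J\,2^{-13J}\le\tfrac12 .
\]

\emph{Good positions.} Let $Y$ be the set of points of $\cX_0$ that occur at most $(1-\epsilon)\lambda$ times in $S$. Each point lies in $Y$ with probability at least $e^{-J/4}$. In the first case this follows from $(1-\lambda/m)^m\ge e^{-2\lambda}$. In the second it follows from (F4), since $\epsilon\le\frac16$ and $\epsilon^2\lambda=J/36\ge3$. By (F5) and a union bound over its cells, a position fails to be good with probability at most
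\[
2^{7J}\exp\big(-(2^J-1)e^{-J/4}\big)\le\tfrac14
\]
for large $J$. Let $f_l$ be the fraction of good positions of level $l$. Then $\E\sum_l(1-f_l)\le J/4$. By Markov's inequality, $\sum_lf_l\ge J/2$ with probability at least $\frac12$.

\emph{The gap.} On this event, let $h=Kg$, where $g$ is given by Lemma \ref{lem:tree} for $Y$. Since $h$ is supported in $Y$,
\[
\|h\|_P^2=\frac{\rho^2\lambda}{3600}\sum_lf_l,\qquad r_h^2=\|h\|_S^2\le(1-\epsilon)\|h\|_P^2 .
\]
Thus $\Delta(h)\ge\frac\epsilon2\|h\|_P^2\gtrsim\epsilon\rho^2\lambda J$. In the first case, $r_h=0$ and $\Delta(h)\gtrsim\rho^2J^2\ge r\rho J$. In the second, $r_h^2\le\rho^2\lambda J=r^2$ and $\Delta(h)\gtrsim r\rho J\ge\rho^2J^2$. In both cases $r_h\le r$ and $\Delta(h)\gtrsim r\rho L+\rho^2L^2$.
\end{proof}

\end{document}
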